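# Stochastic Bin Packing with Scale-Downs in Cloud: When Dedicated Machines Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies container scheduling in a cloud whose services grow and shrink. Containers of one service are interchangeable, so the scheduler may choose which ones a scale-down removes. We ask how close to optimal this freedom can keep a cluster without migration, in Used Capacity at Confidence (UCaC) and in the number of machines. In the worst case, the best policy is never to mix services. First, for Gaussian usage, the optimal asymptotic competitive ratios are exactly 1.2937… for UCaC and 1.6910… for machines, even with randomization. Second, this policy is exactly optimal for every individual Gaussian catalogue in which each distribution is shared by five services. Third, for arbitrary independent nonnegative usage and violation probability $\delta$, both optimal ratios are $\Theta(\log(1/\delta)/\log\log(1/\delta))$. This last result rests on a sharp comparison between the tail of a heterogeneous sum and the tails of i.i.d. sums.

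## 1 Introduction

Large web services run as sets of identical containers, and cloud platforms overcommit machines to host them. Yan et al. [1] modeled this as stochastic bin packing with $K$ services that allocate and delete containers every day. They introduced UCaC, the total capacity needed at a given confidence, and gave algorithms that optimize it for one batch of allocations.

Their algorithms treat deletions as given, and their synthetic experiments delete containers at random. However, a scale-down request in their setting specifies only a number of containers. This raises a question: *if the scheduler also chooses which containers to delete, how good a layout can it maintain indefinitely without migration?*

There is a tension here. Mixing services fills gaps and pools risk today, but it leaves fragments when one service shrinks tomorrow. Section 6 shows that minimizing UCaC batch by batch can lose an unbounded factor under any deletion rule. Our contributions are as follows.

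- **Characterize the optimal ratio.** We define a single-machine quantity, the *price of dedication*. A scheduler that never mixes services attains it, and no scheduler does substantially better when many services have equal distributions (Theorem 2 and Proposition 1).
- **Solve the Gaussian case.** The optimal worst-case ratios are 1.2937… for UCaC and 1.6910… for machines, and one scheduler attains both (Theorem 3). Five services per distribution already make it exactly optimal (Theorem 4).
- **Remove the Gaussian assumption.** For arbitrary nonnegative usage, both ratios are $\Theta(\log(1/\delta)/\log\log(1/\delta))$, with no relaxation of capacity or confidence (Theorem 5). The main technical step is a distribution-free tail inequality (Theorem 1).

## 2 Preliminaries

### 2.1 Container Scheduling with Scale-Downs

A *catalogue* is a list of $K$ services. All container usages are independent, and containers of one service are identically distributed. Services with the same distribution are *twins*, and their common distribution is their *type*.

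The cluster starts empty and has an unlimited supply of machines of capacity 1. Each day a demand vector $m\in\mathbb Z_{\ge0}^K$ is revealed. If $m_k$ has risen, the scheduler places the additional containers. If it has fallen, the scheduler chooses which containers of service $k$ to delete. No other container is moved or deleted. The scheduler knows the catalogue but not future demands.

### 2.2 Chance Constraints and Costs

Fix a confidence $\alpha\in(1/2,1)$ and put $\delta=1-\alpha$. A *pattern* $p\in\mathbb Z_{\ge0}^K$ lists the containers on one machine. Following [1], its UCaC $U(p)$ is the least $v$ such that its total usage is at most $v$ with probability at least $\alpha$. The pattern is *feasible* if $U(p)\le1$, and every machine must always hold a feasible pattern.

We assume that each single container is feasible and that no usage is identically zero. Let $e_k$ be the $k$th unit vector, and let $n_k$ be the largest $n$ for which $ne_k$ is feasible.

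We consider two machine costs, $c(p)=U(p)$ and $c(p)=\mathbf 1[p\ne0]$. Summed over machines, they give the cluster UCaC and the number of used machines. Let $\mathrm{OPT}(m)$ be the least cost of packing demand $m$ from scratch. A scheduler is *$R$-competitive* if, on every day of every fixed demand sequence,

$$\mathbb E[\text{cost}]\le R\cdot\mathrm{OPT}(m)+C,$$

where $C$ may depend on the catalogue and $\alpha$, but not on the sequence.

## 3 Modeling Container Resource Usage

We use two models. In both, $U$ is nondecreasing and $U(0)=0$.

### 3.1 Gaussian Usage

Service $k$ has mean $\mu_k\ge0$ and variance $\sigma_k^2$. With $b_k=\Phi^{-1}(\alpha)^2\sigma_k^2$,

$$U(p)=\mu\cdot p+\sqrt{b\cdot p}.$$

Let $s_k$ be the positive solution of $s_k=\mu_k+\sqrt{b_ks_k}$. This is an effective size in the spirit of [4].

**Lemma 1.** *We have $n_k=\lfloor1/s_k\rfloor$, and every feasible $p$ satisfies $s\cdot p\le U(p)$.*

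*Proof.* The increasing function $n\mu_k+\sqrt{nb_k}$ equals 1 at $n=1/s_k$. For $S=s\cdot p$, Cauchy–Schwarz gives $S\le\mu\cdot p+\sqrt{b\cdot p}\sqrt S$. If $S>1$, this implies $S\le\sqrt S$, which is impossible. Hence $S\le1$, and the same inequality gives $S\le U(p)$. ∎

Define $a_1=1$ and $a_{i+1}=a_i(a_i+1)$, giving $1,2,6,42,1806,\dots$. By induction, $\sum_{i\le t}1/(a_i+1)=1-1/a_{t+1}$.

**Lemma 2.** *Let $\psi$ be nonnegative, nondecreasing and convex on $[0,1/2]$. Every feasible $p$ satisfies*

$$\sum_kp_k\,\psi\Big(\frac1{n_k+1}\Big)\le\sum_{i\ge1}\psi\Big(\frac1{a_i+1}\Big).$$

*Proof.* By Lemma 1, $\sum_kp_k/(n_k+1)<1$. Curtiss [5] proved that a sum of $t$ unit fractions that is less than 1 is at most $\sum_{i\le t}1/(a_i+1)$. List our fractions with multiplicity in nonincreasing order. Their partial sums are then bounded by those of $(1/(a_i+1))_i$. This is weak majorization, which implies the corresponding inequality for sums of any nondecreasing convex function [6]. ∎

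### 3.2 Arbitrary Usage

In the second model, usages are arbitrary nonnegative random variables. The following inequality takes the place of Lemma 1.

**Theorem 1 (Mixed versus Pure Tails).** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$ be an integer and $2^{-L}\le\delta\le1/2$. Let finitely many independent nonnegative variables $X_i$ satisfy $\Pr(\sum_iX_i>1)\le\delta$. Suppose that, for each $i$, the sum of $k_i$ independent copies of $X_i$ exceeds 1 with probability greater than $\delta$. Then*

$$\sum_i\frac1{k_i}\le2\cdot10^4\,\frac{L}{\log_2L}.$$

The proof is in Appendix A. Section 5.3 shows that the order is best possible.

## 4 Problem Formulation

### 4.1 A New Metric: Price of Dedication

**Definition 1.** The *dedicated cost* of a container of service $k$ is

$$y_k=\min_{1\le n\le n_k}\frac{c(ne_k)}{n}.$$

The *price of dedication* $\rho$ is the least nonnegative number such that $y\cdot p\le\rho\,c(p)$ for every feasible $p$.

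Thus $\rho$ measures the most that one machine can save by mixing services. Adding twins does not change it.

### 4.2 From One Machine to the Competitive Ratio

**Theorem 2 (Lower Bound).** *Suppose every type has $q$ twins. Let $P$ be the largest number of containers in a feasible pattern, which does not depend on $q$. Every scheduler, randomized or not, has competitive ratio at least $(1-P/q)\rho$.*

*Proof.* Assume $\rho>0$ and $q>P$. Take a feasible pattern $p$, indexed by types, with $y\cdot p=\rho\,c(p)>0$.

On day 1, each twin of type $i$ demands $Tp_i$ containers. On day 2, one twin of each type *stays*, chosen uniformly and independently. All other demands drop to zero. Then $\mathrm{OPT}\le Tc(p)$ on day 2, and the scheduler has no choice about what to delete.

For a day-1 pattern $x$, let $x'$ be the part that stays. Suppose every feasible $x$ satisfies

$$\mathbb E\,c(x')\ge\theta\,\frac{y\cdot x}{q}.\tag{1}$$

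Summing over machines, the expected day-2 cost is at least $\theta T\,y\cdot p=\theta\rho Tc(p)$. This bound also holds for some fixed choice of the twins that stay. Letting $T\to\infty$ shows that the ratio is at least $\theta\rho$.

Each service $k$ present in $x$ is the only one on that machine to stay with probability at least $(1/q)(1-P/q)$. In that event $c(x')=c(x_ke_k)\ge y_kx_k$. These events are disjoint, so (1) holds with $\theta=1-P/q$. ∎

## 5 Methodology

### 5.1 Online Dedicated Algorithm

> **Algorithm 1 (Dedicated).** For each service $k$, fix an $n_k^*$ attaining $y_k$, and keep a stack of machines used only by that service.
>
> 1. To allocate a container, put it on the top machine. First push an empty machine if the stack is empty or its top machine holds $n_k^*$ containers.
> 2. To delete a container, remove one from the top machine, and pop that machine if it becomes empty.

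**Proposition 1.** *The cost of Algorithm 1 is always at most $\rho\,\mathrm{OPT}(m)+K$.*

*Proof.* Every machine below the top of stack $k$ costs $y_k$ per container, and each top machine costs at most 1. The total is at most $y\cdot m+K$. Summing $y\cdot p\le\rho\,c(p)$ over an optimal layout gives $y\cdot m\le\rho\,\mathrm{OPT}(m)$. ∎

Together with Theorem 2, this shows that in either model the optimal worst-case ratio is the supremum of $\rho$ over catalogues.

### 5.2 Optimality for Gaussian Usage

Here $y_k=1/n_k$ for machines and $y_k=\mu_k+\sqrt{b_k/n_k}$ for UCaC. In both cases we can take $n_k^*=n_k$, so a single scheduler serves both objectives. Put

$$h_\infty=\sum_{i\ge1}\frac1{a_i}=1.6910\ldots,\qquad u_\infty=\sum_{i\ge2}\frac1{\sqrt{a_i}}=1.2937\ldots.$$

**Theorem 3 (Optimal Gaussian Ratios).** *On every Gaussian catalogue, Algorithm 1 is simultaneously $h_\infty$-competitive for machines and $u_\infty$-competitive for UCaC, with additive term $K$. No randomized scheduler achieves a smaller constant for either cost on all Gaussian catalogues.*

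*Proof.* For machines, Lemma 2 with $\psi(z)=z/(1-z)$ gives $\rho\le h_\infty$.

For UCaC, take a feasible $p\ne0$ and let $v=U(p)$. Rescale the services present in $p$ to $\mu_k'=\mu_k/v$ and $b_k'=b_k/v^2$. The pattern remains feasible, and the rescaled quantities satisfy $1\le n_k'\le n_k$ and $n_k's_k'\le1$. Therefore

$$\frac{y_k}{v}\le\mu_k'+\sqrt{\frac{b_k'}{n_k'}}\le\frac{\mu_k'+\sqrt{b_k's_k'}}{\sqrt{n_k's_k'}}=\sqrt{\frac{s_k'}{n_k'}}.\tag{2}$$

The function $\sqrt{s/n}-s$ decreases for $s\ge1/(n+1)$. So the right side of (2) is at most $s_k'+\psi(1/(n_k'+1))$, where $\psi(z)=z/\sqrt{1-z}-z$. This $\psi$ has nonnegative Taylor coefficients. Lemmas 1 and 2 give

$$\frac{y\cdot p}{v}\le1+\sum_{i\ge1}\Big(\frac1{\sqrt{a_{i+1}}}-\frac1{a_i+1}\Big)=u_\infty.$$

For tightness, take $r$ types with $\mu_i=0$ and $b_i=1/(a_i+1)+\eta$. For small $\eta>0$, we have $n_i=a_i$, and one container of each type forms a feasible pattern. Hence $\rho\ge\sum_{i\le r}1/a_i$ for machines and $\rho\ge\sum_{i\le r}a_{i+1}^{-1/2}$ for UCaC. Apply Theorem 2, letting $q$ and then $r$ grow. ∎

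In fact, only a few twins are needed.

**Theorem 4 (Optimality on Each Catalogue).** *For a Gaussian catalogue, the optimal competitive ratio for machines equals $\rho$ if every type has at least two twins. The same holds for UCaC if every type has at least five twins.*

*Proof.* It suffices to prove (1) with $\theta=1$, for $q=2$ and $q=5$ respectively. Any further twins receive no demand.

Fix a feasible nonempty pattern with $x_i$ containers of type $i$. Put $f_i=x_i/n_i$, ordered so that $f_1\ge f_2\ge\cdots$. Then $f_1\le1$ and $\sum_if_i\le h_\infty<1.7$. Since $\sum_ix_i/(n_i+1)<1$, all but at most one type satisfy $2x_i\le n_i$. Thus $f_i\le1/2$ for $i\ge2$.

*Machines.* With one, two, or at least three types present, the machine stays nonempty with probability at least $1/2$, $3/4$, or $7/8$. In these cases $\sum_if_i$ is at most $1$, $3/2$, or $7/4$. This proves (1).

*UCaC.* The total mean that stays has expectation exactly one fifth of its original value. With $B_i=x_ib_i$, it remains to show that the surviving part $B'$ of $\sum_iB_i$ satisfies

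$$\mathbb E\sqrt{B'}\ge\frac15\sum_i\sqrt{B_if_i}.\tag{3}$$

The left side is concave in the division of each $B_i$ among its twins. It is therefore smallest when each $B_i$ belongs to a single twin. In that case $B'=\sum_i\zeta_iB_i$, with independent Bernoulli$(1/5)$ variables $\zeta_i$.

The event $\zeta_1=1$ contributes at least $\sqrt{B_1f_1}/5$. On the event $\zeta_1=0$, put $F=\sum_{i\ge2}\zeta_if_i$. Cauchy–Schwarz gives

$$\sqrt{B'}\ge\sum_{i\ge2:\ \zeta_i=1}\sqrt{B_if_i/F}.$$

For $i\ge2$, using $f_1\ge f_i$,

$$\mathbb E[F\mid\zeta_i=1]\le f_i+\frac{1.7-2f_i}{5}\le\frac{16}{25}.$$

By Jensen's inequality, $\mathbb E[F^{-1/2}\mid\zeta_i=1]\ge5/4$. Type $i$ thus contributes at least $\frac45\cdot\frac15\cdot\frac54\sqrt{B_if_i}$, which proves (3). ∎

### 5.3 Optimality for Arbitrary Usage

**Theorem 5 (Optimal Distribution-Free Ratio).** *For arbitrary nonnegative usage and either cost, the optimal worst-case competitive ratio is*

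$$\Theta\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)\qquad(\delta\to0).$$

*Algorithm 1 attains it, and the lower bound holds for randomized schedulers.*

*Proof.* We estimate the supremum of $\rho$.

*Upper bound.* For machines, apply Theorem 1 to the containers of a feasible pattern, with $k_i=n_i+1\le2n_i$.

For UCaC, let $v=U(p)$. If $v=0$, then $y\cdot p=0$. Otherwise, for each service present, let $n_i'\ge1$ be the largest $n$ with $U(ne_i)\le v$. Then $y_i\le v/n_i'$. Apply Theorem 1 to the usages divided by $v$, with $k_i=n_i'+1$.

*Lower bound.* Let $d$ be the largest integer with $64(2d+1)^{6d}\le1/\delta$, so that $d$ has the claimed order. Put $\Lambda=2d+1$ and $\eta=1/(2d+2)$. For $i=1,\dots,d$, let

$$X_i=\begin{cases}\frac12+(i+\frac12)\eta&\text{with probability }\sqrt\delta\,\Lambda^{-i}\quad\text{(high)},\\[2pt]\frac12-i\eta&\text{with probability }\sqrt\delta\,\Lambda^{i}\quad\text{(low)},\\[2pt]0&\text{otherwise}.\end{cases}$$

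Two copies of $X_i$ overflow when one is high and the other is low, which has probability $2\delta$. Thus $n_i=1$. Also $U(e_i)>1/2$, because the high value has probability greater than $\delta$.

One container of each type can overflow in only three ways:

- Some $X_i$ is high and some $X_j$ with $j<i$ is low. This has probability at most $d\delta/(\Lambda-1)=\delta/2$.
- Two values are high. This has probability at most $\delta/(2(\Lambda-1)^2)\le\delta/8$.
- Three values are nonzero. This has probability at most $(2\Lambda^d\sqrt\delta)^3/6\le\delta/6$.

This pattern is therefore feasible. Hence $\rho\ge d$ for machines and $\rho\ge d/2$ for UCaC. ∎

## 6 Examples

**Batch-by-batch optimization is not competitive.** For an integer $n\ge2$, take two Gaussian services with $(\mu,b)$ equal to $(1-\frac1n)(\frac12,\frac14)$ and $\frac1n(\frac12,\frac14)$. Request one container of each on each of $T$ days. Every such pair exactly fills a machine. The Best-Fit and bi-level heuristics of [1] put each pair together, as does exact minimization of either cost.

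Now delete the first service. There remain $T$ machines with total UCaC above $T/(2\sqrt n)$, while both optima are at most $\lceil T/n\rceil$. The ratios are at least $n$ for machines and $\sqrt n/2$ for UCaC, under any deletion rule.

**The catalogue of [1].** Take its 17 tabulated distributions, with capacity 31.58 and $\alpha=0.999$. Lemma 1 gives $\rho\le\max_ky_k/s_k$ for either cost.

Fifteen services have $n_k\ge7$. For these, $y_k/s_k$ is at most $8/7$ for machines and, by the calculation in (2), at most $\sqrt{8/7}$ for UCaC. The other two have $n_k=3$. Their values are about 1.252 and 1.164 for machines, and 1.061 and 1.025 for UCaC. Algorithm 1 is therefore 1.26-competitive for machines and 1.07-competitive for UCaC on this catalogue.

**Twins cannot be dropped from Theorem 4.** Two services of deterministic sizes 0.6 and 0.4 have $\rho=3/2$ for machines. We use a reservation device like that of Refined Harmonic [7]. Delete last-in first-out, and mark every third container in the stack of the second service. Put the $i$th marked container with the $i$th container of the first service, and pair consecutive unmarked containers.

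This uses $\max(m_1,m_2/3)+m_2/3+O(1)$ machines. Since $\mathrm{OPT}\ge\max(m_1,(m_1+m_2)/2)$, the ratio is at most $4/3$.

## 7 Related Work

**Stochastic bin packing.** The setting and UCaC are due to Yan et al. [1]. For Gaussian items without departures, Breitgand and Epstein [3] gave an online $(2+\varepsilon)$-approximation, and Cohen et al. [2] proved a $9/4$ bound for First-Fit. Those results allow all items to be different, whereas our additive term is $K$.

For Bernoulli items, Kleinberg, Rabani and Tardos [13] obtained an $O(\sqrt{\log(1/\delta)/\log\log(1/\delta)})$-approximation. Kanas and Rzadca [14] showed that Any-Fit can lose $\Omega(\delta^{-1/2})$, using nearly complementary sizes as we do in Section 5.3. Li and Yuan [15] handle general distributions by relaxing the constraints. In the large-deviation approximation, the admissible region has a convex complement [16], so mixing gains nothing over pure traffic. Theorem 1 bounds the possible gain for exact probabilities.

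**Online and dynamic bin packing.** The constant $h_\infty$ and its extremal sizes come from the Harmonic algorithm of Lee and Lee [7], who proved it optimal for bounded space. Without departures or a space bound, mixing size classes achieves 1.579 [8]. Our lower bound shows that scale-downs remove this advantage.

When an adversary names the departing items, the optimal ratio against the *peak* optimum is at least $8/3$ [10] and at most 2.788 [9]. Against the current optimum, a bounded number of migrations per update gives ratios approaching 1.3871 [11]. Buchbinder et al. [12] approach $h_\infty$ for total usage time when lifetimes and the average load are known. We know of no earlier competitive analysis in which the scheduler chooses the departing replicas.

## 8 Conclusions

We asked how good a layout can be maintained when scale-downs specify counts and migration is forbidden. The optimal worst-case ratio is the largest price of dedication. It is 1.2937… for Gaussian UCaC, 1.6910… for Gaussian machine counts, and $\Theta(\log(1/\delta)/\log\log(1/\delta))$ for arbitrary usage. We have not optimized the large constants in the last result. The optimal ratio of an individual catalogue without twins remains open.

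## References

[1] J. Yan, Y. Lu, L. Chen, S. Qin, Y. Fang, Q. Lin, T. Moscibroda, S. Rajmohan, D. Zhang. Solving the batch stochastic bin packing problem in cloud: A chance-constrained optimization approach. KDD 2022. arXiv:2207.11122.

[2] M. C. Cohen, P. W. Keller, V. Mirrokni, M. Zadimoghaddam. Overcommitment in cloud services: Bin packing with chance constraints. *Management Science*, 2019.

[3] D. Breitgand, A. Epstein. Improving consolidation of virtual machines with risk-aware bandwidth oversubscription in compute clouds. INFOCOM 2012.

[4] M. Chen, H. Zhang, Y.-Y. Su, X. Wang, G. Jiang, K. Yoshihira. Effective VM sizing in virtualized data centers. IFIP/IEEE IM 2011.

[5] D. R. Curtiss. On Kellogg's Diophantine problem. *Amer. Math. Monthly*, 1922.

[6] A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.

[7] C. C. Lee, D. T. Lee. A simple on-line bin-packing algorithm. *J. ACM*, 1985.

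[8] J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin. A new and improved algorithm for online bin packing. ESA 2018.

[9] E. G. Coffman, M. R. Garey, D. S. Johnson. Dynamic bin packing. *SIAM J. Comput.*, 1983.

[10] P. W. H. Wong, F. C. C. Yung, M. Burcea. An 8/3 lower bound for online dynamic bin packing. ISAAC 2012.

[11] B. Feldkord, M. Feldotto, A. Gupta, G. Guruganesh, A. Kumar, S. Riechers, D. Wajc. Fully-dynamic bin packing with little repacking. ICALP 2018.

[12] N. Buchbinder, Y. Fairstein, K. Mellou, I. Menache, J. Naor. Online virtual machine allocation with predictions. arXiv:2011.06250.

[13] J. Kleinberg, Y. Rabani, É. Tardos. Allocating bandwidth for bursty connections. *SIAM J. Comput.*, 2000.

[14] T. Kanas, K. Rzadca. A Poisson-based approximation algorithm for stochastic bin packing of Bernoulli items. arXiv:2308.13512.

[15] J. Li, W. Yuan. Stochastic combinatorial optimization via Poisson approximation. STOC 2013.

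[16] F. P. Kelly. Notes on effective bandwidths. In *Stochastic Networks: Theory and Applications*, 1996.

[17] N. Karmarkar, R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS 1982.

## A Proof of Theorem 1

Notation here is local, and $\log$ has base 2. All estimates assume that $L$ exceeds an absolute constant.

Call each index an *item*, and call $1/k_i$ its *weight*. Round each $k_i$ up to a power of two. This preserves the hypothesis and at most halves the total weight $W$. Suppose, for a contradiction, that

$$W>10^4L/\log L.\tag{4}$$

After discarding items, we may also assume $W\le L$.

The idea is to take an overflow caused by copies of a typical item $j$, and to replace all but one of those copies by other items. Frequent values are replaced in A.1, and rare values in A.2–A.4. This will show that $j$ takes part in too large a share of the overflows of the mixed sum.

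Put $\Gamma=\lceil L^{2/3}\rceil$ and $\varepsilon=2^{-\Gamma}$. Write $X_i=Q_i(\tau_i)$, where $\tau_i$ is uniform on $(0,k_i)$ and $Q_i$ is nonincreasing. Set $Q_i=0$ on $[k_i,\infty)$. A sample is *rare* if $\tau_i\le\varepsilon$. Let $Z_j$ be the sum of the non-rare samples among $k_j$ independent samples of $X_j$. Write $X_A=\sum_{i\in A}X_i$.

### A.1 Replacing frequent values

The following lemma uses geometric grouping in the spirit of [17].

**Lemma 3.** *Every set $I$ of items has a subset $A$ of weight $O(\Gamma\log L)$ such that, for all $j\in I\setminus A$ and all real $x$,*

$$\Pr(Z_j>x)\le4\Pr(X_A>x)+\delta/8.$$

*Proof.* Let $m$ be the power of two in $[3L,6L)$, and let $\mathcal V=\{\varepsilon,2\varepsilon,4\varepsilon,\dots,m/2\}$. The *class* of $i$ is $\min(k_i,2m)$. Put

$$X_i'=Q_i(\max(\tau_i,m)),\qquad\gamma_i=k_i\,\mathbb EX_i'.$$

Then $X_i'\le X_i$ and $X_i'\le\gamma_i/m$.

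For each class $c$ and each $v\in\mathcal V$ in turn, form a set $A_{c,v}$. Take unchosen items of class $c$ in nonincreasing order of $Q_i(v)$, until their weight reaches 2 or none remain. Finally, form $A_0$ from unchosen items in nonincreasing order of $\gamma_i$, until their weight reaches 4 or none remain. The union $A$ has weight $O(\Gamma\log L)$.

Fix an unchosen $j$ of class $c$. Since $j$ was always available, $A_0$ and all the sets $A_{c,v}$ reached their target weights. With independent $N_v\sim\mathrm{Poisson}(v)$, put

$$Y=2\gamma_j+\sum_{v\in\mathcal V,\ v<c}Q_j(v)\min(c,N_v).$$

*Comparing $X_A$ with $Y$.* For $v<c$, each $i\in A_{c,v}$ has $X_i\ge Q_j(v)$ with probability at least $v/k_i$. The number of such items therefore stochastically dominates the number of independent exponential clocks, of rates $v/k_i$, that ring by time 1. These rates sum to at least $2v$, and each is at most $v/c$. Until $c$ clocks have rung, the remaining rate is at least $v$. So the count dominates $\min(c,N_v)$.

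If $\gamma_j>0$, the sum $\sum_{i\in A_0}X_i'/\gamma_i$ has mean in $[4,5]$ and variance at most $5/m$. By Chebyshev's inequality, $X_{A_0}\ge2\gamma_j$ with probability at least $1/2$. This is trivial if $\gamma_j=0$. The chosen sets are disjoint, so

$$\Pr(X_A>x)\ge\tfrac12\Pr(Y>x).$$

*Comparing $Z_j$ with $Y$.* Let $B_v$ count the samples with $\tau\in(v,2v]$. By the Chernoff bound applied to copies of $X_j'$, the samples with $\tau>m$ total at most $2\gamma_j$, except with probability $e^{-m/3}$.

If $c=k_j$, every $B_v$ is at most $c$. Otherwise $c=2m$, and the number of samples with $\tau\le m$ has mean $m$, so the same holds except with probability $e^{-m/3}$. Outside these exceptions,

$$Z_j\le2\gamma_j+\sum_{v\in\mathcal V,\ v<c}Q_j(v)\min(c,B_v).$$

Taking a Poisson$(k_j)$ number of samples turns these $B_v$ into independent Poisson$(v)$ variables. A Poisson variable with integer mean is at least its mean with probability at least $1/2$. Hence

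$$\Pr(Z_j>x)\le2\Pr(Y>x)+2e^{-L}.$$

Since $2e^{-L}\le\delta/8$, the lemma follows. ∎

Apply Lemma 3 successively 64 times, each time removing the chosen set. The remaining set $J$ has weight at least $W/2$. The 64 sets overflow independently, so their overflow probabilities sum to at most $-\ln(1-\delta)\le2\delta$. Fix one of them, $A$, with $\Pr(X_A>1)\le\delta/32$. Let $\lambda$ be the law of $X_A$.

For $j\in J$, let $\nu_j(E)=\Pr(X_j\in E,\ \tau_j\le\varepsilon)$, a measure of mass $\varepsilon/k_j$. Sum over the possible sets of rare samples among $k_j$ copies of $X_j$. Lemma 3 and $(1+\varepsilon/k_j)^{k_j}\le2$ give

$$\delta<4\sum_{t=0}^{k_j}\binom{k_j}{t}(\lambda*\nu_j^{*t})(1,\infty)+\frac\delta4.$$

The terms of this sum with $t\ge1$ therefore total more than $\delta/8$. So some term, with index $t_j\in[1,k_j]$, exceeds $2^{-t_j}\delta/8$. Put $\kappa_j=6k_j/t_j$ and $\xi_j=\kappa_j\nu_j$. Since $\binom kt\le(3k/t)^t$,

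$$(\lambda*\xi_j^{*t_j})(1,\infty)>\delta/8.\tag{5}$$

The measure $\xi_j$ has mass at most $6\varepsilon$. Thus $(6\varepsilon)^{t_j}>2^{-L-3}$, which gives $t_j\le2L^{1/3}$.

### A.2 Choosing a replaceable item

Let $\lambda^+$ be $\lambda$ with an extra atom of mass $\delta$ at $+\infty$. For $T\subseteq J$, let $\nu_T$ be the convolution of the $\nu_i$ with $i\in T$. For $w\in[0,2]$, define

$$G_w=\sum_{T\subseteq J:\ \sum_{i\in T}1/t_i\le w}\lambda^+*\nu_T.$$

Let $G_w^{j}$ and $G_w^{-j}$ be the parts of this sum with $j\in T$ and $j\notin T$. Directly from the definition,

$$\sum_{j\in J}\frac{G_w^j}{t_j}\le2G_w,\qquad\kappa_jG_w^j=\xi_j*G^{-j}_{w-1/t_j}\quad(\text{the latter for }w\ge1/t_j).\tag{6}$$

Moreover,

$$G_2(1,\infty]\le4\delta.\tag{7}$$

To see this, consider the events that the rare items in $J$ are exactly $T$ and that $X_A+X_T>1$. They are disjoint, and each implies an overflow. Each has probability at least $\frac12(\lambda*\nu_T)(1,\infty)$, since $\prod_{i\in J}(1-\varepsilon/k_i)\ge1-\varepsilon L\ge1/2$. So $\lambda$ contributes at most $2\delta$ to (7). The extra atom contributes at most $\delta e^{\varepsilon L}\le2\delta$.

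Call an integer $\ell\ge0$ *bad for $j$ in row $w$* if some real $x$, called a witness, satisfies

$$\kappa_jG_w^j[x,\infty]\ge2^{-\ell}\quad\text{and}\quad G_w^{-j}[x,\infty]<4\cdot2^{-\ell}.\tag{8}$$

Because of the extra atom, no $\ell\ge L+2$ is bad.

**Lemma 4.** *For fixed $\ell$ and $w$, the items for which $\ell$ is bad in row $w$ have total weight at most 100.*

*Proof.* Fix a witness $x_j$ for each such item.

First take the items with $G_w[x_j,\infty]\le8\cdot2^{-\ell}$, and let $x$ be their smallest witness. Evaluating the inequality in (6) on $[x,\infty]$ gives $\sum_j2^{-\ell}/(6k_j)\le16\cdot2^{-\ell}$. Their weight is at most 96.

For the other items, let $x$ be their largest witness. Each of them has $G_w^j[x,\infty]>\frac12G_w[x,\infty]$. By (6), $\sum_j1/t_j\le4$. Since $t_j\le k_j$, their weight is at most 4. ∎

Define

$$\beta_j=\int_0^2\#\{\ell\text{ bad for }j\text{ in row }w\}\,dw,\qquad g_j=\kappa_jG_2^j(1,\infty].$$

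The integrand is piecewise constant. Lemma 4 gives $\sum_j\beta_j/k_j\le200(L+2)\le250L$. Equations (6) and (7) give $\sum_jg_j/k_j\le48\delta$.

Since $J$ has weight at least $W/2$, some $j\in J$ satisfies $\beta_j/(250L)+g_j/(48\delta)\le4/W$. Fix this $j$, and drop the subscript from $t_j,\kappa_j,\xi_j,\beta_j,g_j$. By (4),

$$\beta\le\frac{\log L}{10},\qquad g\le\frac{192\,\delta}{W}.\tag{9}$$

### A.3 Avoiding bad levels

Write $H\preceq H'$ if $H[x,\infty]\le H'[x,\infty]$ for all real $x$. This order is preserved by convolution, and it implies the same inequality on open half-lines.

For a measure $H$ on $[0,\infty)$ of mass at most 1, define the *level*

$$\operatorname{lev}_H(z)=\lceil-\log H[z,\infty)\rceil.$$

It is nondecreasing in $z$ and finite $H$-almost everywhere. For every integer $\ell$,

$$H\{z:\operatorname{lev}_H(z)\ge\ell\}\le2^{1-\ell}.\tag{10}$$

Let $H_s=\lambda*\xi^{*s}$. Give paths $(z_0,\dots,z_t)$ the product measure in which $z_0$ has measure $\lambda$ and each increment has measure $\xi$. Measure shorter paths in the same way. Put $\ell_s=\operatorname{lev}_{H_s}(z_s)$ and $\Delta=\lceil\sqrt L\rceil$. Call a path *spread* if $\ell_{s+1}>\ell_s+\Delta$ for all $s<t$.

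Consider prefixes $(z_0,\dots,z_{s+1})$ that violate this condition at step $s$ and have $z_{s+1}\ge x$. They satisfy $\ell_s\ge\operatorname{lev}_{H_{s+1}}(x)-\Delta$. By (10), their mass is at most $12\varepsilon2^\Delta H_{s+1}[x,\infty)$.

Convolve with the remaining increments and sum over $s$. The non-spread paths with $z_t>1$ then have mass at most $12t\varepsilon2^\Delta H_t(1,\infty)\le\frac12H_t(1,\infty)$. By (5), the spread paths with $z_t>1$ have mass greater than $\delta/16$.

For an offset $\omega\in[0,1]$, put $w_s=\omega+s/t$. Let $d_s(z)$ count the levels that are bad for $j$ in row $w_s$ and lie in the window

$$[\operatorname{lev}_{H_s}(z),\ \operatorname{lev}_{H_s}(z)+\Delta].$$

Let $D=\sum_{s=1}^{t-1}d_s(z_s)$. Let $B$ be the sum, over $s=1,\dots,t-1$, of the number of bad levels in row $w_s$. Thus $D\le B$, and $B$ does not depend on the path.

The windows of a spread path are disjoint, so for such a path $\int_0^1D\,d\omega\le\beta$. Also $\int_0^1B\,d\omega\le t\beta$. By Markov's inequality, each spread path has $D\le4\beta$ and $B\le4t\beta$ for at least half of the offsets. Note that $12t\beta\le\Delta$.

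By Fubini's theorem, we can fix an offset for which $3B\le\Delta$ and

$$\text{the paths with }z_t>1\text{ and }D\le4\beta\text{ have mass at least }\delta/32.\tag{11}$$

### A.4 Replacing rare values

Define $M_0=\lambda$ and, for $1\le s<t$,

$$M_s(dz)=4^{-d_s(z)}\,(M_{s-1}*\xi)(dz).$$

This is the endpoint measure of paths of length $s$, weighted by $4^{-d_1(z_1)-\dots-d_s(z_s)}$.

**Lemma 5.** *For $0\le s<t$, we have $M_s\preceq G^{-j}_{w_s}$.*

*Proof.* For $s=0$, use the term $T=\varnothing$. For $s\ge1$, put $H=M_{s-1}*\xi$. By induction and (6), $H\preceq\kappa G_{w_s}^j$. Also $4^{-B}H_s\le H\le H_s$, so

$$\operatorname{lev}_{H_s}\le\operatorname{lev}_H\le\operatorname{lev}_{H_s}+2B.\tag{12}$$

Fix $x$. We may assume $H[x,\infty)>0$. Let $r$ be the first level at least $\operatorname{lev}_H(x)$ that is not bad in row $w_s$. Then $\kappa G^j_{w_s}[x,\infty]\ge H[x,\infty)\ge2^{-r}$. Since (8) fails at $r$,

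$$G^{-j}_{w_s}[x,\infty]\ge4\cdot2^{-r}.$$

Suppose $z\ge x$ has $\operatorname{lev}_H(z)=r-i$ with $i\ge1$. The levels $r-i,\dots,r-1$ are all bad, so $i\le B$. By (12) and $3B\le\Delta$, they lie in the window of $z$. Hence $d_s(z)\ge i$. Using (10),

$$M_s[x,\infty)\le2^{1-r}+\sum_{i\ge1}4^{-i}\,2^{1-r+i}=4\cdot2^{-r}.$$

This proves the lemma. ∎

Finally, $w_{t-1}\le2-1/t$. Combining (6), Lemma 5, (11) and the first bound in (9),

$$g=(\xi*G^{-j}_{2-1/t})(1,\infty]\ \ge\ (\xi*M_{t-1})(1,\infty)\ \ge\ 4^{-4\beta}\,\frac{\delta}{32}\ \ge\ \frac{\delta}{32L^{0.8}}.$$

The second bound in (9) now gives $W\le6144\,L^{0.8}$. For large $L$ this contradicts (4), and Theorem 1 follows. ∎
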